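# Double machine learning for sample selection models with dynamic confounding and weak common support

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the estimation of a mean potential outcome when treatment is selective and outcome attrition depends on post-treatment covariates. Bia, Huber, and Lafférs (2020) prove that double machine learning is root-$n$ consistent and asymptotically normal in this model if both propensity scores are bounded away from zero. I replace these bounds by polynomial tail conditions. For given mean squared errors of the four machine learners, I determine the minimax risk up to constants and give a necessary and sufficient condition for efficient root-$n$ estimation. The risk contains a term for treatment selection, a term for sample selection, and an interaction of the two stages that can exceed both by a power of $n$. With a common tail exponent $\gamma>1$, $\gamma\ne2$, the familiar $n^{-1/4}$ requirement on the learners becomes $o(n^{-(\gamma+1)^2/(4\gamma^2+2\gamma+2)})$, and this threshold is set by the interaction. A cross-fitted estimator with two-stage trimming attains the bounds. No estimator attains them for all error levels simultaneously.

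## 1 Introduction

Evaluations of training or schooling programs often face two selection problems in sequence. Individuals first select into a treatment, and their outcome is later observed only if they work or answer a survey. Correcting for both requires division by the product of two propensity scores. When many covariates are used, this product may be close to zero for part of the population.

Bia, Huber, and Lafférs (2020), henceforth BHL, apply the double machine learning (DML) approach of Chernozhukov et al. (2018) to this problem. Their most general result under selection on observables is their Theorem 4. It allows attrition to depend on post-treatment covariates, and its setting reduces to that of their Theorem 1 when there are none. It requires the true and estimated propensity scores to be bounded away from zero and one, and three products of nuisance errors to be $o(n^{-1/2})$.

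This paper lets both propensity scores approach zero and finds the condition that then replaces the product rates. There are three results.

1. A trimmed DML estimator is efficient if an explicit quantity $B=B_1+B_2+B_3$ is $o(n^{-1/2})$. Otherwise, no estimator is uniformly efficient (Theorems 1 and 3).
2. The same quantity determines the minimax risk up to constants (Theorem 2). The terms $B_1$ and $B_2$ belong to the two stages separately. The term $B_3$ involves all four learners and can be polynomially larger than the others.
3. Some knowledge of the learners' accuracy is indispensable. There are two classes that each admit an efficient estimator, while their union admits no root-$n$ consistent estimator (Corollary 2).

The interaction arises as follows. A propensity learner with small mean squared error may assign a very low treatment probability to a small group whose true probability is much higher. Members of this group are overweighted and cannot be told apart from others with the same prediction. If some of their outcomes are rarely observed, the error in correcting for their attrition is overweighted too. The lower bound shows that no estimator avoids this.

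The paper relates to three strands of the literature. The first studies doubly robust estimation with several stages, see Bang and Robins (2005), Luedtke et al. (2017), Rotnitzky, Robins, and Babino (2017), and Bradic, Ji, and Zhang (2021). With bounded inverse weights, one product of errors per stage suffices, so that BHL's condition linking the outcome model to the treatment model can be dropped. I use the bias decomposition from this literature and show that stage-by-stage conditions no longer suffice under weak common support.

The second strand studies small propensity scores, see Khan and Tamer (2010) and Ma and Wang (2020). The closest work is Dorn (2025), who derives rate conditions for thresholded doubly robust estimation with a single treatment decision. He also covers infinite efficiency bounds, which I do not. The form of the tail condition and the device of thresholding only the correction term are taken from this literature. The terms $B_1$ and $B_2$ are counterparts of Dorn's conditions in the error norms used here. My contribution is the solution of the two-stage problem, in particular $B_3$. The general DML theorem of Chernozhukov, Newey, and Singh (2021) and the calibration results of van der Laan et al. (2024) assume bounded weights.

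The third strand gives lower bounds when only the accuracy of the learners is known. This structure-agnostic framework is due to Balakrishnan, Kennedy, and Wasserman (2023). Jin and Syrgkanis (2024) use it to prove that the product rate is optimal for a single treatment under strict overlap. Hiding a variable in a rich covariate and mixing over random signs goes back to Robins and Ritov (1997) and Robins et al. (2009). Faster rates may be possible with more information, such as smoothness (Liu et al., 2017) or access to the learners' function classes (Gu et al., 2026). Like BHL, I assume neither.

Section 2 introduces the model and Section 3 the estimator. Section 4 establishes optimality, Section 5 considers specific learning rates, and Section 6 concludes. All proofs are in the appendix.

## 2 Identification under sequential conditional independence and weak common support

The data are $n\ge2$ i.i.d. copies of $(X,D,M,S,SY)$. Here $D$ is a discrete treatment, $X$ and $M$ are real vectors of pre- and post-treatment covariates, and $S$ indicates that the outcome $Y=Y(D)$ is observed. Fix a treatment $d$ and write $T=I\{D=d\}$. The nuisance functions are

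$$
\begin{aligned}
p(X)&=\Pr(T=1\mid X), & \pi(X,M)&=\Pr(S=1\mid T=1,X,M),\\
\mu(X,M)&=E[Y\mid T=1,S=1,X,M], & \nu(X)&=E[\mu(X,M)\mid T=1,X].
\end{aligned}
$$

Let $Q$ be the law of $(X,M)$ obtained by drawing $X$ from the population and then $M$ from its law given $T=1$ and $X$. Thus $E[Tf(X,M)]=E_Q[pf]$.

**Assumption 1 (sequential conditional independence):**
$Y(d)\perp D\mid X$ and $Y\perp S\mid D=d,X,M$.

**Assumption 2 (weak common support):**
There are constants $\alpha\ge\gamma>1$, both different from 2, and $C\ge8^{\alpha+1}$ such that for all $v>0$,

$$\Pr(p\le v)\le Cv^\alpha,\qquad Q(p\pi\le v)\le Cv^\gamma .$$

Assumption 1 combines Assumptions 1 and 8 of BHL. In Assumption 2, the second bound implies the first with $\alpha=\gamma$, and $C$ can always be enlarged. The restriction $\gamma>1$ makes $E_Q[1/(p\pi)]$ finite. The value 2 is excluded because logarithmic factors enter the upper bounds there. Under BHL's overlap conditions, Assumption 2 holds for arbitrarily large exponents.

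By iterated expectations, $E[Y(d)]$ equals $\Psi=E[\nu(X)]$. BHL derive the efficient score

$$\theta=\nu+\frac{T}{p}(\mu-\nu)+\frac{TS}{p\pi}(Y-\mu),\tag{1}$$

whose mean is $\Psi$ and whose variance $\sigma^2$ is the efficiency bound.

## 3 Estimation of the counterfactual with K-fold cross-fitting and two-stage trimming

The estimator uses a threshold $t>0$ for the treatment propensity score. For each $u$ in the grid $\mathcal U=\{t,2t,4t,\dots\}\cap(0,1]$, it uses a threshold $\tau_u$ for the selection propensity score. Their values are given below.

**Algorithm 1: Estimation of $E[Y(d)]$ based on equation (1)**

1. Partition the sample into a fixed number $K\ge2$ of folds of about equal size.
2. For each fold, obtain $\hat\eta=(\hat p,\hat\pi,\hat\mu,\hat\nu)$ from the other folds.
3. For each observation in the fold, set $\omega_1=\omega_2=0$ if $\hat p<t$. Otherwise, find $u\in\mathcal U$ with $u\le\hat p<2u$ and set
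$$\omega_1=\frac{T}{\hat p},\qquad \omega_2=\frac{TS\cdot I\{\hat\pi\ge\tau_u\}}{\hat p\,\hat\pi},$$
with $0/0=0$. Compute $\hat\theta=\hat\nu+\omega_1(\hat\mu-\hat\nu)+\omega_2(Y-\hat\mu)$.
4. Let $\hat\Psi$ and $\hat\sigma^2$ be the sample mean and variance of the $n$ values of $\hat\theta$.

Only correction terms are trimmed, so the target remains the mean in the total population.

**Assumption 3 (regularity conditions and accuracy of the learners):**

(a) $E[Y^2\mid T=1,S=1,X,M]\le1$. Moreover, $|\hat\mu|,|\hat\nu|\le1$ and $\hat p,\hat\pi\in[0,1]$.

(b) There are numbers $r_\mu,r_\nu\in[n^{-1/2},1]$ and $s_p,s_\pi\in(0,1]$, depending on $n$, such that with probability at least $1-\Delta_n$, where $\Delta_n\to0$, the estimates in every fold satisfy

$$
\begin{aligned}
E[(\hat p-p)^2]&\le s_p^2, & E[T(\hat\nu-\nu)^2]&\le r_\nu^2,\\
E[T(\hat\pi-\pi)^2]&\le s_\pi^2, & E[TS(\hat\mu-\mu)^2]&\le r_\mu^2 .
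\end{aligned}\tag{2}
$$

The expectations in (2) hold $\hat\eta$ fixed. The constant 1 in (a) is a choice of units, and truncating $\hat\mu$ and $\hat\nu$ to $[-1,1]$ can only reduce their errors. Each learner is evaluated in the subpopulation on which it is trained.

To state the rate condition, define

$$g(z,v;r,s)=z\cdot\min\Big\{1,\frac{r}{\sqrt{vz}}\Big\}\cdot\min\Big\{1,\frac{s}{v\sqrt z}\Big\}.$$

This is the bias that a regression error $r$ and a propensity error $s$ can conceal in a group with probability $z$ and propensity score of order $v$. Let $b_k(r,s)=\sup_{0<v\le1}g(v^k,v;r,s)$. Explicitly,

$$
b_k(r,s)=\begin{cases}\min\{rs^{(k-1)/(k+2)},\ s^{2k/(k+2)}\}, & 1<k<2,\\[2pt] \min\{rs^{(k-1)/(k+2)},\ sr^{(k-2)/(k+1)}\}, & k>2.\end{cases}\tag{3}
$$

The terms for the two separate stages are

$$B_1=b_\alpha(r_\nu,s_p),\qquad B_2=b_\gamma(r_\mu,s_\pi).$$

For the interaction, define

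$$
\begin{aligned}
F_*(v)&=\min\big\{v^\gamma,\ s_p^{2(\gamma+1)/(\gamma+2)}\,v^{\gamma/(\gamma+2)}\big\},\\
G(z,v)&=\max\Big\{g(z,v;r_\mu,s_\pi),\ \min\big\{z,\sqrt{z/(nv)}\big\}\Big\},\\
\Lambda&=\sup_{0<v\le1}G(F_*(v),v).
\end{aligned}
$$

Up to a constant, $F_*(v)$ bounds the share of individuals who are treated, have $\pi\le v$, and have $\hat p<p/2$. The number $\Lambda$ measures the bias and sampling error of the attrition correction among them. The interaction term and the total are

$$B_3=\min\big\{\Lambda^{\alpha/(\alpha+1)},\ r_\nu^{2/(\alpha+1)}\Lambda^{(\alpha-1)/(\alpha+1)}\big\},\qquad B=B_1+B_2+B_3.\tag{4}$$

With $F_u(v)=\max\{u^{\gamma+1}v^\gamma,F_*(v)\}$, the thresholds are

$$
\begin{aligned}
t&=\max\{s_p^{2/(\alpha+2)},\ \Lambda/B_3\},\\
\tau_u&=\min\{v\in(0,1]:\ v^2F_u(v)\ge s_\pi^2\ \text{ and }\ nvF_u(v)\ge1\},
\end{aligned}\tag{5}
$$

where $\tau_u=\infty$ if the set is empty.

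**Theorem 1**
*Let Assumptions 1–3 hold with $r_\mu,r_\nu,s_p,s_\pi\to0$ and $\sqrt nB\to0$. Then Algorithm 1 with thresholds (5) satisfies*

$$\sqrt n(\hat\Psi-\Psi)=\frac1{\sqrt n}\sum_{i=1}^n(\theta_i-\Psi)+o_P(1),\tag{6}$$

*uniformly over the laws and learners satisfying these assumptions. For each fixed law, $\sqrt n(\hat\Psi-\Psi)\to N(0,\sigma^2)$ in distribution and $\hat\sigma^2\to\sigma^2$ in probability.*

See Appendix A.2 for the proof. Applying (6) to two treatments gives inference on the average treatment effect.

Since $F_*(v)\le v^\gamma$ and $F_*(v)/v\le s_p^{2(\gamma-1)/\gamma}$, we have

$$\Lambda\le\max\{B_2,\ s_p^{(\gamma-1)/\gamma}n^{-1/2}\}.\tag{7}$$

Suppose that overlap is strict and the error bounds are negative powers of $n$. Taking $\alpha=\gamma$ large in (3), (4), and (7) shows that Theorem 1 applies whenever $r_\nu s_p+r_\mu s_\pi=o(n^{-1/2})$. The usual product conditions are therefore the limiting case.

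## 4 Optimality of the rate condition

Let $\mathcal P_n$ be the class of pairs $(P,\hat\eta)$ satisfying Assumptions 1, 2, 3(a), and the bounds (2), where $\hat\eta$ is now a given quadruple of functions. An estimator $\tilde\Psi$ is any measurable function of the sample and $\hat\eta$. It may use $\alpha,\gamma,C$ and the four error bounds. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $\alpha,\gamma,C$.

**Theorem 2**
*For all $n\ge2$, $r_\mu,r_\nu\in[n^{-1/2},1]$, and $s_p,s_\pi\in(0,1]$,*

$$\inf_{\tilde\Psi}\ \sup_{(P,\hat\eta)\in\mathcal P_n}E_P|\tilde\Psi-\Psi|\ \asymp\ n^{-1/2}+\min\{r_\nu,\ B_1+B_2+B_3\}.$$

*The rate is attained by steps 3 and 4 of Algorithm 1 if $B\le r_\nu$, and by the sample mean of $\hat\nu$ otherwise. Every estimator has an error of at least this order with probability at least $1/5$ at some element of $\mathcal P_n$.*

**Theorem 3**
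*Let the four error bounds tend to zero. An estimator satisfying (6) uniformly over $\mathcal P_n$ exists if and only if $\sqrt nB\to0$.*

Appendices A.3 and A.4 contain the proofs. The lower bounds cover all estimators, so they cannot be avoided by calibration, balancing, targeting, or another trimming rule.

## 5 Application to specific learning rates

I first determine what replaces the $n^{-1/4}$ rule.

**Corollary 1**
*Let all four error bounds equal $\delta\in[n^{-1/2},1]$, and put*

$$\kappa=\min\Big\{\frac{\gamma-1}{\gamma+2},\ \frac{\gamma(\alpha-1)}{(\gamma+1)(\alpha+1)}\Big\}.$$

*The minimax risk is of order $n^{-1/2}+\delta^{1+\kappa}$. If $\delta\to0$, uniformly efficient estimation is possible if and only if $\delta=o(n^{-1/(2+2\kappa)})$.*

The second entry in $\kappa$ comes from $B_3$. For $\alpha=\gamma$ it is strictly smaller than the first, because $\gamma(\gamma+2)<(\gamma+1)^2$. The requirement is then

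$$\delta=o\big(n^{-(\gamma+1)^2/(4\gamma^2+2\gamma+2)}\big),$$

whereas the two stages taken separately would require only $\delta=o(n^{-(\gamma+2)/(4\gamma+2)})$.

With unequal errors, the interaction can dominate for every admissible pair $(\alpha,\gamma)$. Put $\varepsilon=n^{-1/2}$ and

$$r_\mu=\varepsilon^{\frac{\gamma+1}{2\gamma}},\qquad s_\pi=\varepsilon^{\frac{\gamma+2}{2\gamma}},\qquad r_\nu=\varepsilon^{\frac{\alpha+5}{2\alpha+4}},\qquad s_p=\varepsilon^{1/2}.$$

Then $B_1=B_2=\varepsilon$ by (3). Also $\Lambda=\varepsilon$, by (7) and evaluation at $v=\varepsilon^{1/\gamma}$. Each stage by itself thus permits the parametric rate, but the minimax risk is of order

$$B_3=\varepsilon^{1-\frac{\alpha-1}{(\alpha+1)(\alpha+2)}}.$$

For $\alpha=\gamma=3$ this is $n^{-9/20}$.

The thresholds (5) depend on the error bounds. The next result shows that such dependence cannot be removed in general.

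**Corollary 2**
*Let $\alpha=\gamma>2$ and $\delta=n^{-\beta}$, where*

$$\frac{\gamma+2}{4\gamma+2}<\beta<\frac{(\gamma+1)^2}{4\gamma^2+2\gamma+2}.$$

*Let $\mathcal P_n'$ be the class with $r_\nu=n^{-1/2}$ and the other three bounds equal to $\delta$. Let $\mathcal P_n''$ be the class with $r_\mu=n^{-1/2}$ and the other three equal to $\delta$. Each class admits a uniformly efficient estimator. The minimax risk over their union is of order $\delta^{1+\kappa}$, which exceeds $n^{-1/2}$ by a power of $n$.*

Both corollaries are proved in Appendix A.5.

## 6 Conclusion

This paper extended root-$n$ inference under dynamic confounding to propensity scores that can be arbitrarily small, under a condition on the learners that is necessary and sufficient. Treatment selection and sample selection then cannot be assessed separately, because errors in the treatment model magnify errors in the attrition correction. The results do not cover $\gamma\le1$, tail exponents equal to 2, or the instrumental variable model in Theorems 2 and 3 of BHL.

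# Appendix

## A Proofs of theorems

### A.1 Auxiliary results

Write $E[f;A]=E[fI_A]$. A dyadic grid is a set of the form $\{2^j\tau:j\in\mathbb Z\}\cap(0,1]$. Put

$$\varphi(u)=\min\{u^\alpha,\ r_\nu u^{(\alpha-1)/2}\},\qquad u_p=s_p^{2/(\alpha+2)},\qquad u_*=\Lambda/B_3 .$$

Four elementary facts are used repeatedly.

**Monotonicity.** Multiplying out gives
$$g(z,v;r,s)=\min\{z,\ r\sqrt{z/v},\ s\sqrt z/v,\ rsv^{-3/2}\}.$$
Hence $g$ and $G$ are nondecreasing in $z$. For $k\in\{\alpha,\gamma\}$, the function $g(v^k,v;r,s)$ has kinks at $r^{2/(k+1)}$ and $s^{2/(k+2)}$. It increases before the smaller kink, decreases after the larger one, and is a power function between them. Its maximum is therefore at a kink, which gives (3).

**Dyadic sums.** Consider the functions $\varphi(v)$, $g(v^\alpha,v;r_\nu,s_p)$, $g(F_u(v),v;r_\mu,s_\pi)$, $F_*(v)$, and $G(F_*(v),v)$. Each is formed by maxima and minima from a bounded number of power functions. The exponents are among $k$, $(k-1)/2$, $(k-2)/2$, and $-3/2$, with $k\in\{\alpha,\gamma,\gamma/(\gamma+2)\}$, so none is zero. The sum of such a function over the grid points in an interval thus consists of a bounded number of geometric series, and is $\lesssim$ its supremum on that interval. The same holds for its square.

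**Scaling.** For $u,v\in(0,1]$,
$$g(u^{\gamma+1}v^\gamma,v;r,s)=u\,g\big((uv)^\gamma,uv;r,s\sqrt u\big).$$
All exponents of $s$ in $b_\gamma$ are at least $(\gamma-1)/(\gamma+2)$. With $c=(\gamma-1)/(2\gamma+4)$, it follows that

$$g(u^{\gamma+1}v^\gamma,v;r_\mu,s_\pi)\le u^{1+c}B_2,\qquad G(u^{\gamma+1}v^\gamma,v)\le u^{1+c}\max\{B_2,n^{-1/2}\}.\tag{A.1}$$

**Values of $\varphi$.** The function $\varphi$ is increasing, and $u_*=\max\{\Lambda^{1/(\alpha+1)},(\Lambda/r_\nu)^{2/(\alpha+1)}\}$ solves $u\varphi(u)=\Lambda$. Therefore

$$\varphi(1)=r_\nu,\qquad \varphi(u_p)=g(u_p^\alpha,u_p;r_\nu,s_p)\le B_1,\qquad \varphi(u_*)=B_3.\tag{A.2}$$

The first lemma treats a single stage.

**Lemma 1.** *Let $m$ be a finite measure and $F$ a positive nondecreasing function on $(0,1]$. Let $q\in(0,1]$, $\hat q\in[0,1]$, and $f\in[-2,2]$ be functions with*

$$m(q\le4v)\lesssim F(v)\ \text{ for }v\in(0,1],\qquad \int qf^2\,dm\le r^2,\qquad \int(\hat q-q)^2\,dm\le s^2 .$$

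*Fix $\tau\in(0,1]$, let $v$ range over the dyadic grid through $\tau$, and put $\ell(v)=\min\{F(v),r\sqrt{F(v)/v}\}$. Then*

$$\int_{q\le\tau}|f|\,dm\lesssim\sum_{v\le\tau}\ell(v).\tag{A.3}$$

*If also $\tau^2F(\tau)\ge s^2$, then $w=I\{\hat q\ge\tau\}/\hat q$ satisfies*

$$\int|qw-1||f|\,dm\lesssim\sum_{v\le\tau}\ell(v)+\sum_{v\ge\tau}g(F(v),v;r,s),\tag{A.4}$$

$$\int_{v\le\hat q<2v}qw^2\,dm\lesssim F(v)/v\qquad\text{for }v\ge\tau.\tag{A.5}$$

*Proof.* The set $\{v/2<q\le v\}$ has measure $\lesssim F(v)$, and the integral of $f^2$ over it is at most $2r^2/v$. Boundedness of $f$ and the Cauchy–Schwarz inequality bound the integral of $|f|$ over it by a multiple of $\ell(v)$. Summing gives (A.3).

Now let $\tau^2F(\tau)\ge s^2$. For $v\ge\tau$ we have $s\le v\sqrt{F(v)}$, and hence

$$m(\hat q<2v)\le m(q\le4v)+\frac{s^2}{4v^2}\lesssim F(v),\qquad g(F(v),v;r,s)=\frac sv\min\Big\{\sqrt{F(v)},\frac r{\sqrt v}\Big\}.$$

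We cover the space by four sets.

- On $\{q\le\tau\}$, $|qw-1|\le1$, so (A.3) applies.
- The set $\{q>\tau,\hat q<\tau\}$ has measure $\lesssim F(\tau)$. On it $w=0$, and the integral of $f^2$ is at most $r^2/\tau$. It contributes $\lesssim\ell(\tau)$.
- On $\{\tau<q<\hat q/2\}$, again $|qw-1|\le1$. Its part with $v<q\le2v$ has measure at most $s^2/v^2$, since $\hat q-q>v$ there. This part contributes at most $\min\{2s^2/v^2,rsv^{-3/2}\}\le2g(F(v),v;r,s)$.
- On $\{\hat q\ge\tau,q\ge\hat q/2\}$, the part with $v\le\hat q<2v$ has $|qw-1|\le|q-\hat q|/v$. The integral of $f^2$ over this part is $\lesssim\min\{F(v),r^2/v\}$. By Cauchy–Schwarz it contributes $\lesssim g(F(v),v;r,s)$.

This proves (A.4). For (A.5), use $q\le\hat q+|q-\hat q|$ to bound the integral by a multiple of $F(v)/v+s\sqrt{F(v)}/v^2\le2F(v)/v$. ∎

The second lemma shows how errors in $\hat p$ change the tail of $\pi$ within a stratum of $\hat p$. In Lemmas 2 and 3, $(P,\hat\eta)\in\mathcal P_n$.

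**Lemma 2.** *For $u\in\mathcal U$, let $m_u(A)=\Pr(T=1,\ u\le\hat p<2u,\ (X,M)\in A)$. Then $m_u(\pi\le4v)\lesssim F_u(v)$ for $v\in(0,1]$.*

*Proof.* We have $m_u(\pi\le4v)=E_Q[p;\ u\le\hat p<2u,\ \pi\le4v]$. The part with $p\le4u$ is at most $4u\,Q(p\pi\le16uv)\lesssim u^{\gamma+1}v^\gamma$.

On the remaining part, $p>2\hat p$ and so $p\le2|p-\hat p|$. Splitting at $p=h$, for any $h>0$, bounds this part by

$$h\,Q(p\pi\le4hv)+h^{-1}E[p^2;\,p>2\hat p]\ \lesssim\ h^{\gamma+1}v^\gamma+s_p^2/h .$$

The choice $h=(s_p^2v^{-\gamma})^{1/(\gamma+2)}$ gives the second entry of $F_*(v)$. The same part is also at most $Q(p\pi\le4v)\lesssim v^\gamma$, which gives the first entry. ∎

**Lemma 3.** *If the thresholds are given by (5) and $t\le1$, then for every $L\ge1$,*

$$|E\hat\theta-\Psi|\lesssim B+n^{-\gamma/(\gamma+1)}\log n,\tag{A.6}$$

$$E[\omega_1^2;\omega_1\ge L]+E[\omega_2^2;\omega_2\ge L]\lesssim L^{-(\gamma-1)/2}+nB_3^2.\tag{A.7}$$

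*Proof.* Write $\omega_1=Tw_1$ and $\omega_2=TSw_1w_2$. Here $w_1=I\{\hat p\ge t\}/\hat p$, and $w_2=I\{\hat\pi\ge\tau_u\}/\hat\pi$ in stratum $u$. By iterated expectations,

$$E\hat\theta-\Psi=E[(pw_1-1)(\nu-\hat\nu)]+E[Tw_1(\pi w_2-1)(\mu-\hat\mu)].$$

**Bound for the treatment stage.** Apply Lemma 1 to the law of $X$ with $q=p$, $f=\nu-\hat\nu$, $F(v)=v^\alpha$, and $\tau=t\ge u_p$. By (A.2), the first term is in absolute value $\lesssim\varphi(t)+B_1\lesssim B_1+B_3$. By (A.5),
$$E[\omega_1^2;\omega_1\ge L]\lesssim\sum_{u\le1/L}u^{\alpha-1}\lesssim L^{1-\alpha}.$$

**Bound for the selection stage.** By Lemma 2, Lemma 1 applies to $m_u$ with $q=\pi$, $f=\mu-\hat\mu$, $F=F_u$, and $\tau=\tau_u$. If $\tau_u=\infty$, use (A.3) with $\tau=1$.

For $v\le\min\{\tau_u,1\}$, either $v^2F_u(v)\le s_\pi^2$ or $nvF_u(v)\le1$. In the first case $\ell(v)=g(F_u(v),v;r_\mu,s_\pi)$. Consequently,

$$\int|\pi w_2-1||\mu-\hat\mu|\,dm_u\lesssim\sum_v g(F_u(v),v;r_\mu,s_\pi)+\sum_{v:\,nvF_u(v)\le1}F_u(v).$$

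The first sum is $\lesssim u^{1+c}B_2+\Lambda$, by monotonicity and (A.1).

On the range of the second sum, $nvF_*(v)\le1$, so $F_*(v)\le G(F_*(v),v)\le\Lambda$. On this range also $uv\le\min\{u,n^{-1/(\gamma+1)}\}$. The second sum is therefore $\lesssim\Lambda+u\min\{u,n^{-1/(\gamma+1)}\}^\gamma$.

Since $w_1\le1/u$ in stratum $u$, summing over $u\in\mathcal U$ bounds the second term of the bias by a multiple of
$$B_2+\Lambda/t+n^{-\gamma/(\gamma+1)}\log n .$$
As $\Lambda/t\le B_3$, (A.6) follows.

**Bound for $\omega_2$.** Let $v\ge\tau_u$, so that $nvF_u(v)\ge1$. If $F_u(v)=F_*(v)$, then $F_u(v)/v\le nG(F_*(v),v)^2$. Otherwise $F_u(v)/v=u^{\gamma+1}v^{\gamma-1}$. By (A.5),

$$E[\omega_2^2;\ u\le\hat p<2u,\ v\le\hat\pi<2v]\lesssim(uv)^{\gamma-1}+nG(F_*(v),v)^2/u^2 .$$

On this event $\omega_2\le1/(uv)$, so only pairs with $uv\le1/L$ contribute to (A.7). For these pairs, $(uv)^{\gamma-1}\le L^{-(\gamma-1)/2}(uv)^{(\gamma-1)/2}$. Summing over $v$ and then $u$ gives a bound of order $L^{-(\gamma-1)/2}+n\Lambda^2/t^2$. ∎

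### A.2 Proof of Theorem 1

Take any sequence $(P_n,\hat\eta_n)\in\mathcal P_n$. Since $r_\nu\ge n^{-1/2}$ and $\varphi(u_*)=B_3=o(n^{-1/2})$, we have $u_*\to0$ and hence $t\to0$. Since $\gamma/(\gamma+1)>1/2$, (A.6) gives $\sqrt n(E\hat\theta-\Psi)\to0$.

**Convergence of the weights.** Put $\omega_1^0=T/p$ and $\omega_2^0=TS/(p\pi)$. Their squares are uniformly integrable by Assumption 2. For instance,
$$E[(\omega_2^0)^2;\omega_2^0\ge L]=E_Q[1/(p\pi);\,p\pi\le1/L]\lesssim L^{1-\gamma}.$$
The squares of $\omega_1$ and $\omega_2$ are asymptotically uniformly integrable by (A.7).

For fixed $\epsilon>0$, the events $\{p\le\epsilon\}$ and $\{T=1,\pi\le\epsilon\}$ have probability $\lesssim\epsilon^\gamma$. By (2), $\hat p-p$ and $T(\hat\pi-\pi)$ tend to zero in probability. Moreover, $\tau_u\to0$ uniformly over $u\ge\epsilon/4$, because $F_u(v)\ge u^{\gamma+1}v^\gamma$ and $s_\pi\to0$. Thus $\omega_j-\omega_j^0\to0$ in probability for $j=1,2$. By uniform integrability, the convergence also holds in mean square.

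**Convergence of the score.** The same tail bounds and (2) show that the bounded variables $\hat\nu-\nu$ and $T(\hat\mu-\mu)$ tend to zero in probability. Now

$$\hat\theta-\theta=(1-\omega_1)(\hat\nu-\nu)+(\omega_1-\omega_2)(\hat\mu-\mu)+(\omega_1-\omega_1^0)(\mu-\nu)+(\omega_2-\omega_2^0)(Y-\mu).$$

The first two terms vanish in mean square by uniform integrability. The last two do so by the convergence of the weights and Assumption 3(a). As the sequence was arbitrary,

$$\sup_{\mathcal P_n}\Big\{\sqrt n\,|E(\hat\theta-\theta)|+E[(\hat\theta-\theta)^2]\Big\}\to0 .$$

**Cross-fitting.** Fix a fold and condition on the other folds. With probability at least $1-\Delta_n$, the estimates satisfy (2). On this event, Chebyshev's and Markov's inequalities give
$$n^{-1/2}\sum_i(\hat\theta_i-\theta_i)=o_P(1),\qquad n^{-1}\sum_i(\hat\theta_i-\theta_i)^2=o_P(1)$$
uniformly, where the sums run over the fold. Adding the $K$ folds proves (6). The remaining claims follow from the central limit theorem and the law of large numbers, since $E\theta^2<\infty$. ∎

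### A.3 Proof of Theorem 2

**Upper bound.** Suppose $B\le r_\nu$. Then $u_*\le1$ by (A.2), so $t\le1$. Each weight is either zero or at least one. Hence (A.7) with $L=1$ gives $E\hat\theta^2\lesssim1+nB_3^2$. Together with (A.6), this yields $E|\hat\Psi-\Psi|\lesssim n^{-1/2}+B$.

The sample mean of $\hat\nu$ has variance at most $1/n$ and absolute bias at most $r_\nu(E[1/p])^{1/2}\lesssim r_\nu$. This covers $B>r_\nu$.

**Reduction to hidden signs.** For the lower bound, we construct pairs of finitely supported laws $P_0,P_1$ with $X=(X_0,U)$ and $M=(M_0,U')$, where $U,U'\in\{-1,1\}$. Both laws are paired with the same $\hat\eta$, which depends only on $(X_0,M_0)$. Let $P_j^\circ$ be the law of $(X_0,D,M_0,S,SY)$ under $P_j$. Call $|\Psi(P_1)-\Psi(P_0)|$ the gap.

**Lemma 4.** *Suppose that $(P_0^\circ)^n$ and $(P_1^\circ)^n$ have total variation distance at most $1/2$. Then every estimator errs by at least half the gap, with probability at least $1/5$, under some law obtained from $P_0$ or $P_1$ by appending independent noise to the covariates and recoding them. This operation leaves $\Psi$, the distribution of $(\theta,X_0)$, the errors in (2), and Assumptions 1, 2, and 3(a) unchanged.*

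*Proof.* Let $N=10n^2$. Give each individual indices $J,J'$ that are uniform on $\{1,\dots,N\}$ and independent of each other and of everything else. For fixed $\xi,\xi'\in\{-1,1\}^N$, report the covariates as $(X_0,J,U\xi_J)$ and $(M_0,J',U'\xi'_{J'})$, coded as real numbers. These are one-to-one functions of $(X,J)$ and $(M,J')$. The invariance claims follow, and $\hat\eta$ does not depend on $\xi,\xi'$.

Now draw $\xi,\xi'$ uniformly at random. With probability at least $1-n^2/N=9/10$, the sample contains no repeated value of $J$ and no repeated value of $J'$. On that event, the reported signs are independent fair coins, independent of all other data. The two mixtures of sample laws therefore have total variation distance at most $1/2+1/10$.

Every test between the mixtures thus has error probabilities summing to at least $2/5$. Apply this to the test that chooses the value of $\Psi$ nearer to the estimate. ∎

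**A building block.** Let $z,v\in(0,1]$ and $a\in[0,1/2]$. On an event of probability at most $z$, consider a binary indicator $A$ and a variable $Z\in\{-1,1\}$ that is observed if $A=1$. The learners predict the propensity $v/2$ and the conditional mean $a$. Under $P_1$, both predictions are correct. Under $P_0$, one of two specifications is used.

(i) For a fair hidden sign $\lambda$ and numbers $\zeta,\rho\in[0,1]$ with $a=\zeta\rho/2$,
$$\Pr(A=1\mid\lambda)=\tfrac v2\big(1+\tfrac{\rho\lambda}2\big),\qquad E[Z\mid A=1,\lambda]=\zeta\lambda .$$
After averaging over $\lambda$, the law of $(A,AZ)$ is the same as under $P_1$. The squared propensity error is at most $zv^2\rho^2$. The squared regression error on $\{A=1\}$ is at most $zv\zeta^2$. Take $\rho=\min\{1,s/(v\sqrt z)\}$ and $\zeta\le\min\{1,r/\sqrt{vz}\}$. Then any $a\le g(z,v;r,s)/(2z)$ is compatible with error bounds $r$ and $s$.

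(ii) $\Pr(A=1)=v/2$ and $E[Z\mid A=1]=0$, where $a\le\frac12\min\{1,(nvz)^{-1/2}\}$. The propensity prediction is exact. The squared regression error and the $\chi^2$-divergence caused by the block are both at most $zva^2/2\le1/(8n)$. If $P_0^\circ$ and $P_1^\circ$ agree otherwise, their $n$-fold products have $\chi^2$-divergence at most $e^{1/8}-1$, and hence total variation distance below $1/2$.

In both cases the true propensity is at least $v/4$. The true regression averages to $0$ under $P_0$ and to $a$ under $P_1$. For $(A,Z)=(S,Y)$, any $a\le G(z,v)/(2z)$ is available through (i) or (ii), because $r_\mu\ge n^{-1/2}$.

**Common features of the designs.** Let $X_0\in\{0,1\}$. The sign $U'$ is fair and independent of $(X,D,M_0)$. Except in Design C, $U$ is fair and independent of $X_0$. Units with $T=0$ receive a fixed other treatment and have $M_0=S=0$.

On $\{X_0=0\}$, let $p=1/2$, and let treated units have $M_0=0$, $S=1$, and a fair sign as outcome. There $\mu=\nu=0$ and $\theta=2TY$.

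All predictions not specified below are exact. Assumption 1 is met by generating $M$ and $Y$ under treatment $d$ independently of $D$ given $X$, and $S$ independently of $Y$ given $(D,X,M)$.

**Design A: the treatment stage.** Let $v$ attain the supremum defining $B_1$, and let $\Pr(X_0=1)=v^\alpha/2$. On $\{X_0=1\}$, let $(T,M_0)$ be a block of type (i) with $\lambda=U$, $z=v^\alpha$, $(r,s)=(r_\nu,s_p)$, and $a=B_1/(2z)$. Its predictions are $\hat p$ and $\hat\nu$. Treated units have $S=1$ and $Y=M_0$. The gap is $B_1/4$.

**Design B: the selection stage.** Fix $v\in(0,1]$, and let $\Pr(X_0=1)=1/2$ and $p=1/2$. Treated units with $X_0=1$ have $M_0=*$ with probability $v^\gamma$. Otherwise they have $M_0=0$, $S=1$, and $Y=0$.

On $\{M_0=*\}$, let $(S,Y)$ be a block with $\lambda=U'$, $z=v^\gamma$, and $a=\min\{r_\nu,G(z,v)\}/(2z)$. Its predictions are $\hat\pi$ and $\hat\mu$. Set $\hat\nu=0$, so that $|\hat\nu-\nu|\le az\le r_\nu$.

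The gap is $\min\{r_\nu,G(v^\gamma,v)\}/4$. For $v=1$ it is at least $n^{-1/2}/4$. For the $v$ attaining $B_2$ it is at least $\min\{r_\nu,B_2\}/4$.

**Design C: the interaction.** Let $v$ attain the supremum defining $\Lambda$. Such a $v$ exists because $G(F_*(v),v)$ is continuous and tends to zero as $v\to0$. Put

$$h=\min\{1,(s_p^2v^{-\gamma})^{1/(\gamma+2)}\},\qquad z=F_*(v)=h^{\gamma+1}v^\gamma,\qquad u=\min\{1,u_*\}.$$

By (A.2), $\varphi(u)=\min\{r_\nu,B_3\}$ and $u\varphi(u)\le\Lambda$. Two cases need no new design. By (A.2), and by monotonicity and (A.1),

$$
\begin{aligned}
u<u_p&\ \Longrightarrow\ \varphi(u)\le B_1,\\
h<u&\ \Longrightarrow\ \varphi(u)\le\frac{\Lambda}{u}\le\frac{G(u^{\gamma+1}v^\gamma,v)}u\le u^c\max\{B_2,n^{-1/2}\}.
\end{aligned}\tag{A.8}
$$

Assume therefore that $u_p\le u\le h$. The hidden sign $U$ divides $\{X_0=1\}$ into two groups:

| | Group $U=-1$ | Group $U=1$ |
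|---|---|---|
| Population share | $u^\alpha/4$ | $(hv)^\gamma/4$ |
| True $p$ | $u$ | $h$ |
| Probability of $M_0=*$ if treated | $0$ | $1/2$ |
| Mean of $M_0\in\{-1,1\}$ for the other treated, under $P_0$ | $0$ | $0$ |
| The same mean under $P_1$ | $y$ | $-a$ |

Here
$$a=\frac{u\varphi(u)}{2z}\le\frac{G(z,v)}{2z},\qquad y=\frac{\varphi(u)}{4u^\alpha}\le\frac14 .$$
If $M_0=\pm1$, then $S=1$ and $Y=M_0$. The event $\{M_0=*\}$ has probability $z/8$, and on it $(S,Y)$ is a block with parameters $z,v,a$ and $\lambda=U'$. In both groups, set $\hat p=u$ and $\hat\nu=0$.

*Indistinguishability.* The probabilities of $\{T=1,M_0=\pm1\}$ in the two groups are $u^{\alpha+1}/4$ and $z/8$. Since

$$\frac{u^{\alpha+1}}4\,y=\frac{u\varphi(u)}{16}=\frac z8\,a,$$

the two changes in the mean of $M_0$ cancel. The law of $(X_0,D,M_0)$ is thus the same under $P_0$ and $P_1$. The properties of the block then give the hypothesis of Lemma 4.

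*Gap.* Under $P_0$, $\nu=0$ everywhere. Under $P_1$, $\nu=a/2-a/2=0$ in the second group and $\nu=y$ in the first. The gap is $yu^\alpha/4=\varphi(u)/16$.

*Errors.* The block satisfies the bounds $r_\mu$ and $s_\pi$. Moreover,

$$E[(\hat p-p)^2]\le h^{\gamma+2}v^\gamma\le s_p^2,\qquad E[T(\hat\nu-\nu)^2]\le u^{\alpha+1}y^2\le\varphi(u)^2u^{1-\alpha}\le r_\nu^2 .$$

We also record that

$$(hv)^\gamma\le s_p^2/h^2\le u^{\alpha+2}/h^2\le u^\alpha\le h^\alpha.\tag{A.9}$$

**Verification of Assumption 2.** In each design, the support of $Q$ splits into at most three parts. On each part, $p\pi$ is at least some $x$, while the part has mass at most $(8x)^\gamma$. The values of $x$ are $1/2$ and $v/4$ in Design A, $1/2$ and $v/8$ in Design B, and $1/2$, $u$, and $hv/4$ in Design C.

The analogous statement holds for $p$ with exponent $\alpha$. For the second group of Design C, it follows from (A.9) with $x=h$. Both tail bounds therefore hold with constant $3\cdot8^\alpha\le C$.

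**Completion of the proof.** Lemma 4 applied to Designs A and B gives lower bounds of order $B_1$, $n^{-1/2}$, and $\min\{r_\nu,B_2\}$. Design C gives order $\min\{r_\nu,B_3\}$, except in the cases (A.8), where this quantity is at most the largest of the previous three. The largest of the four bounds is of order at least $n^{-1/2}+\min\{r_\nu,B\}$. ∎

### A.4 Proof of Theorem 3

Sufficiency was shown in Appendix A.2. Suppose that $\sqrt nB\not\to0$. Along a subsequence and for some $\epsilon>0$, one of the following holds:

1. $\sqrt nB_1\ge\epsilon$;
2. $\sqrt nB_2\ge\epsilon$;
3. $\sqrt nB_3\ge\epsilon$ and $\sqrt n(B_1+B_2)\to0$.

In the first two cases, use Design A or B with the $v$ attaining $B_1$ or $B_2$. This $v$ is one of the kinks described in Appendix A.1, so $v\to0$.

In the third case, (7) gives $\Lambda=o(n^{-1/2})$. Thus $u_*=\Lambda/B_3\to0$, and eventually $u=u_*$ and $\varphi(u)=B_3$. Either case in (A.8) would force $B_3=o(n^{-1/2})$, so Design C applies for large $n$.

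In all three cases, $\sqrt n$ times the gap is bounded away from zero. Furthermore,

$$E[\theta^2;X_0=1]\to0\qquad\text{under }P_0\text{ and }P_1 .$$

In Design B, this expectation is $\lesssim v^{2\gamma}+v^{\gamma-1}$. In Designs A and C, it is $\lesssim E_Q[1/(p\pi);X_0=1]$. The latter vanishes because $1/(p\pi)$ is uniformly integrable under $Q$ and $\Pr(X_0=1)\to0$, where (A.9) is used for Design C.

Suppose that $\tilde\Psi$ satisfied (6) uniformly. Since $\theta=2TY$ on $\{X_0=0\}$ and $\Psi=E[\theta;X_0=1]$, we would have

$$\tilde\Psi-\frac1n\sum_{i=1}^n2T_iS_iY_i\,I\{X_{0i}=0\}=\frac1n\sum_{i=1}^n\theta_iI\{X_{0i}=1\}+o_P(n^{-1/2})=\Psi+o_P(n^{-1/2}),$$

uniformly over the laws in Lemma 4. The left side is an estimator, so this contradicts Lemma 4. ∎

### A.5 Proofs of Corollaries 1 and 2

**Corollary 1.** By (3),
$$B_1=\delta^{1+(\alpha-1)/(\alpha+2)}\le B_2=\delta^{1+(\gamma-1)/(\gamma+2)}.$$
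Let $\bar F(v)=\delta^{2(\gamma+1)/(\gamma+2)}v^{\gamma/(\gamma+2)}$. Since $F_*\le\bar F$ and $\delta\ge n^{-1/2}$,

$$G(F_*(v),v)\le\min\Big\{\bar F(v),\ \delta\sqrt{\bar F(v)/v}\Big\}.$$

The first entry increases in $v$ and the second decreases. They meet at $v=\delta^{1/(\gamma+1)}$, with value $\delta^{(2\gamma+1)/(\gamma+1)}$. At this point $F_*=\bar F$ and both minima in the definition of $g$ equal one. Hence
$$\Lambda=\delta^{(2\gamma+1)/(\gamma+1)}\ge\delta^2 .$$
The second entry in (4) is therefore the smaller one, and
$$B_3=\delta^{1+\frac{\gamma(\alpha-1)}{(\gamma+1)(\alpha+1)}}.$$
Thus $B\asymp\delta^{1+\kappa}\le r_\nu$, and Theorems 2 and 3 give the result. ∎

**Corollary 2.** In both classes, $B_1$ and $B_2$ are at most $\delta^{(2\gamma+1)/(\gamma+2)}=o(n^{-1/2})$.

In $\mathcal P_n'$, we have $\Lambda=\delta^{(2\gamma+1)/(\gamma+1)}=o(n^{-1/2})$, so
$$\sqrt nB_3\le(\sqrt n\Lambda)^{(\gamma-1)/(\gamma+1)}\to0 .$$

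In $\mathcal P_n''$, we have $\Lambda\le\sup_v\sqrt{F_*(v)/(nv)}\le\delta^{(\gamma-1)/\gamma}n^{-1/2}$, so
$$\sqrt nB_3\le\Big(\sqrt n\,\delta^{1+(\gamma-1)^2/(2\gamma)}\Big)^{2/(\gamma+1)}\to0 .$$
The limit holds because $(\gamma-1)^2/(2\gamma)\ge(\gamma-1)/(\gamma+2)$ for $\gamma\ge2$. By Theorem 3, each class admits a uniformly efficient estimator.

The union is contained in the class with all four bounds equal to $\delta$, so Corollary 1 gives the upper bound. In that class, $B_3=\delta^{1+\kappa}\le r_\nu$, and $B_3$ exceeds $B_1$, $B_2$, and $n^{-1/2}$ by a power of $n$. The cases in (A.8) are thus excluded, and Design C has gap $B_3/16$.

Under $P_0$ in this design, $\hat\nu$ is exact, so $(P_0,\hat\eta)\in\mathcal P_n'$. Under $P_1$, $\hat\mu$ is exact, so $(P_1,\hat\eta)\in\mathcal P_n''$. Lemma 4 gives the lower bound over the union. ∎
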